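# On the Contrast for Simultaneous Blind Signal Extraction: A Proof Without Majorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cruces-Alvarez, Cichocki, and Amari showed that a group of independent sources can be extracted from a whitened mixture by maximizing a weighted sum of strictly convex non-Gaussianity indexes. The weights are positive and strictly decreasing, and the desired sources have positive indexes that exceed all the others. This letter proves their theorem by averaging one scalar inequality. No eigenvalues, majorization, partial sums, or induction are needed, and the maxima are identified by setting a derivative to zero. The same argument covers ties between desired and discarded sources and, when the indexes are distinct, bounds the crosstalk at an approximate maximum.**

***Index Terms*—Blind signal extraction, contrast functions, independent component analysis, Young's inequality.**

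## I. Introduction

BLIND SIGNAL extraction (BSE) seeks to recover $P$ out of $N$ independent sources from observations of their linear mixture. The classical criteria deal with a single source [2], [3] or with all of them [4], and unequal weights have been used in complete separation [5], [6]. The main theorem of Cruces-Alvarez, Cichocki, and Amari [1, Th. 1] gives a weighted criterion for every $1\le P\le N$.

The proof in [1] bounds the criterion by a matrix trace. It then invokes Poincaré's separation theorem and the majorization of the diagonal of a symmetric matrix by its eigenvalues. A detailed treatment of such trace problems along this route, including the equality case, uses interlacing and three further lemmas [7, Sec. 4]. Eigenvalues can be avoided by means of Birkhoff's theorem on doubly stochastic matrices (see, e.g., [8, App. A]). The most elementary earlier route known to us proves a bound for each partial sum and recombines these bounds through summation by parts, in the manner of Fan [9] and Mirsky [10]. Equality must then be traced back through that family of bounds.

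In this letter, we show that these intermediate steps can be dropped. After a suitable constant is subtracted from the criterion, each source can be treated on its own, by maximizing a function of one real variable. The ingredients are classical. The scalar inequality is Young's [11], the subtracted terms are dual variables of an assignment problem [12], and averaging with the squared entries of an orthogonal matrix is familiar from the proof of Klein's inequality [13]. Our contribution is to combine them into a direct proof of the extraction theorem. The local stability analysis in [1] is a separate result and is not revisited.

Let the components of $\mathbf S=[S_1,\ldots,S_N]^T$ be real, independent, and normalized (zero mean, unit variance). After whitening, the observations are $\mathbf X=\mathbf A\mathbf S$ with $\mathbf A$ orthogonal. A $P\times N$ matrix $\mathbf U$ produces the outputs $\mathbf Y=\mathbf U\mathbf X=\mathbf G\mathbf S$, which are constrained by $\mathrm{Cov}(\mathbf Y)=\mathbf G\mathbf G^T=\mathbf I_P$. The rows of $\mathbf G$ are therefore orthonormal, so

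$$\sum_{j}G_{ij}^2=1,\qquad \sum_{i}G_{ij}^2\le 1. \tag{1}$$

The second sum is the squared length of the projection of the $j$th coordinate vector onto the row space of $\mathbf G$. Throughout, $i$ ranges over the outputs $1,\ldots,P$ and $j$ over the sources $1,\ldots,N$.

## II. The Criterion and Its Global Maxima

As in [1], the index $\psi(\cdot)$ is a real functional of the distribution of a normalized random variable, with two *properties*.

1) It is nonnegative, and it vanishes for a Gaussian variable.
2) For independent normalized variables $S_j$ and coefficients with $\sum_j a_j^2=1$,

$$\psi\Big(\sum_j a_jS_j\Big)\le\sum_j a_j^2\,\psi(S_j). \tag{2}$$

The inequality is strict when at least two variables enter the combination and all those that enter have nonzero index.

Applying (2) to a change of sign, in both directions, gives $\psi(-S_j)=\psi(S_j)$. Extraction and uniqueness are thus necessarily understood up to signs, both here and in [1].

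*Theorem 1:* Let $\psi(\cdot)$ have Properties 1)–2), and let $d_1>\cdots>d_P>0$. Suppose that the indexes $\lambda_j=\psi(S_j)$ satisfy $\lambda_1\ge\cdots\ge\lambda_N$ and $\lambda_P>0$. Then, whenever $\mathrm{Cov}(\mathbf Y)=\mathbf I_P$,

$$\Psi(\mathbf Y):=\sum_i d_i\,\psi(Y_i)\ \le\ \Psi^*:=\sum_i d_i\lambda_i. \tag{3}$$

Equality holds if and only if there are distinct $\pi(1),\ldots,\pi(P)$ such that

$$Y_i=\pm S_{\pi(i)}\quad\text{and}\quad\lambda_{\pi(i)}=\lambda_i\qquad\text{for all } i. \tag{4}$$

In particular, if $P=N$ or $\lambda_P>\lambda_{P+1}$, then $\Psi$ is a contrast whose global maxima all extract the first $P$ sources. If also $\lambda_1>\cdots>\lambda_P$, the only global maximum, up to signs, is $\mathbf Y=[S_1,\ldots,S_P]^T$.

*Proof:* Join the points $(d_i,\lambda_i)$ by line segments, and extend the graph horizontally at both ends. This defines a continuous nondecreasing function $g\ge\lambda_P$ with $g(d_i)=\lambda_i$. Set $d_j=0$ for $j>P$, and let

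$$F_j(x)=\int_0^x\big(\lambda_j-g(t)\big)\,dt,\qquad x\ge0. \tag{5}$$

The integrand is nonnegative for $0<t<d_j$ and nonpositive for $t>d_j$. Hence $F_j$ attains its maximum at $d_j$, and $F_j(d_j)\ge0$. With $C=\sum_i\int_0^{d_i}g(t)\,dt$, relations (1) and (2) give

$$\Psi(\mathbf Y)-C\ \le\ \sum_{i,j}G_{ij}^2F_j(d_i)\ \le\ \sum_{i,j}G_{ij}^2F_j(d_j)\ \le\ \sum_jF_j(d_j)\ =\ \Psi^*-C, \tag{6}$$

which proves (3).

Suppose that equality holds. If $G_{ij}\ne0$, the middle step of (6) shows that the interior point $d_i>0$ also maximizes $F_j$, so

$$0=F_j'(d_i)=\lambda_j-\lambda_i. \tag{7}$$

Thus every source present in $Y_i$ has index $\lambda_i>0$. The first step of (6) forces equality in (2) for each output, so by Property 2) only one source is present in $Y_i$. Different outputs contain different sources because they are uncorrelated. This is (4).

Conversely, (4) gives $\psi(Y_i)=\lambda_i$ and hence equality. It is attained by taking the first $P$ rows of $\mathbf A^T$ as $\mathbf U$. The last two assertions are immediate from (4). □

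Those last two assertions are [1, Th. 1]. The characterization (4) also covers the case $\lambda_P=\lambda_{P+1}>0$, which is excluded there: the maxima remain unmixed, and tied sources can replace one another.

## III. Approximate Maxima

The proof of the theorem is complete. As a by-product, the slack in (6) measures how much of each source leaks into the wrong outputs. Related linear error bounds for weighted eigenvector problems are given in [14].

*Corollary 1:* Under the hypotheses of Theorem 1, let $\delta=\min_i(d_i-d_{i+1})$, where $d_{P+1}=0$. Whenever $\mathrm{Cov}(\mathbf Y)=\mathbf I_P$,

$$\sum_{i,j}G_{ij}^2\,|\lambda_i-\lambda_j|\ \le\ \frac2\delta\,\big(\Psi^*-\Psi(\mathbf Y)\big). \tag{8}$$

*Proof:* Let $j\ne i$. Between $d_i$ and $d_j$, the function $\lambda_j-g$ does not change sign, and $F_j(d_j)-F_j(d_i)$ is the area under $|\lambda_j-g|$. This interval contains a subinterval of length $\delta$, with one endpoint at $d_i$, on which $g$ is affine. The area over that subinterval is a trapezoid with one parallel side of length $|\lambda_j-\lambda_i|$. Therefore

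$$F_j(d_j)-F_j(d_i)\ge\frac\delta2\,|\lambda_i-\lambda_j|, \tag{9}$$

which also holds for $j=i$. Multiply by $G_{ij}^2$ and sum. The left side becomes the slack in the middle step of (6), which is at most $\Psi^*-\Psi(\mathbf Y)$. □

In particular, if $|\lambda_i-\lambda_j|\ge\gamma>0$ for all $i\le P$ and $j\ne i$, the total crosstalk power $\sum_i\sum_{j\ne i}G_{ij}^2$ is at most $2(\Psi^*-\Psi(\mathbf Y))/(\delta\gamma)$.

## IV. Example

To see the effect of the constant $C$, take $N=3$, $P=2$, weights $(2,1)$, and indexes $(5,3,1)$. The integrals of $g$ up to $d_1$ and $d_2$ are $7$ and $3$. Subtracting them from the respective rows turns

$$[d_i\lambda_j]=\begin{bmatrix}10&6&2\\5&3&1\end{bmatrix}\qquad\text{into}\qquad[F_j(d_i)]=\begin{bmatrix}3&-1&-5\\2&0&-2\end{bmatrix}.$$

In the first matrix, all the sources compete for the first output. In the second, the competition has disappeared: $S_1$ does best at the first output, $S_2$ at the second, and $S_3$ is best left out. Each source has at most unit power to distribute, so $\Psi\le(7+3)+3+0+0=13=\Psi^*$.

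## V. Conclusion

We have derived the simultaneous extraction theorem of [1] from the single chain (6). Besides the properties of the index, the proof needs only the row and column sums (1) and one-variable calculus. The selection of the sources, their order at the outputs, and the treatment of ties all follow from the one condition (7).
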